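# Typical Cascades from Few Samples: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does the Jaccard median of a few random sets fit the whole distribution, when it is picked among exponentially many candidates? The main theorem of Mehmood, Bonchi and García-Soriano (SIGMOD 2016) states that, with probability $1-\delta$, the median of $\ell$ samples is within a factor $1+O(\epsilon^*+\sqrt{\log(\ell/\delta)/\ell})$ of the optimal cost $\epsilon^*$.

We give a short, self-contained proof. It hashes every set to one bit, makes one estimate about coin tosses, and applies Markov's inequality. It also yields the better factor $1+O(\sqrt{\log(2/\delta)/\ell})$.

The theorem has a second assertion, on $(1+\beta)$-approximate medians of the sample. We prove it as printed when $\delta$ is fixed or $\ell\epsilon^*=\Omega(\log(2/\delta))$. We show that it is false without some such condition, and prove a corrected version for all parameters.

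**Keywords:** Jaccard median; typical cascade; sampling; min-wise hashing

## 1. INTRODUCTION

A contagion started at one node of a probabilistic graph infects a random set of nodes. Mehmood et al. [10] summarize this random set by its *typical cascade*, the set at minimum expected Jaccard distance from it, and use these summaries to choose seeds for viral marketing. Evaluating the expected distance is #**P**-hard, so they draw $\ell$ cascades and take a median of the sample.

**Problem studied.** The method rests on Theorem 2 of [10], by which the required $\ell$ does not depend on the number $n$ of nodes and is logarithmic in the inverse failure probability. The logarithm matters: it lets $O(\log n)$ sampled graphs serve all the nodes at once.

The published proof uses five lemmas. It replaces the Jaccard cost by a surrogate that is additive over nodes, analyzes three classes of nodes separately, and compares the minimizers of four cost functions. Carmel and Krauthgamer [3] recently found a much simpler argument in a more general setting. Their sample size is linear in the inverse failure probability, so it does not recover the theorem. We look for a simple proof that does.

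**Paper contributions.**

- We prove one inequality that bounds the true cost of every set in terms of its excess cost on the sample (Theorem 1). The proof is a direct computation with two one-paragraph lemmas. It needs no surrogate cost, case analysis, union bound or Hilbert space embedding.
- For exact medians of the sample, this gives the bound of [10] over its whole parameter range, with the terms $\epsilon^*$ and $\log \ell$ removed.
- For approximate medians, we show that the printed bound fails when the failure probability is small (Proposition 1), and we derive a correct one (Corollary 1).

**Roadmap.** Section 2 recalls the statement, Section 3 gives the proof, and Section 4 treats approximate medians. Section 5 discusses earlier work and the origin of the ingredients, and Section 6 concludes. The two lemmas are proved in Appendix A.

## 2. THE SAMPLING PROBLEM

### 2.1 Preliminaries

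The Jaccard distance between $A,B\subseteq[n]$ is $d_J(A,B)=1-|A\cap B|/|A\cup B|$, with $d_J(\emptyset,\emptyset)=0$. It satisfies the triangle inequality, a standard fact that also follows from Lemma 1 below. We write $x_+=\max(x,0)$.

Let $\mathcal C$ be any distribution on subsets of $[n]$, and let $S_1,\dots,S_\ell$ be independent draws from it. The *true cost* and the *empirical cost* of a set $Y$ are

$$\rho(Y)=\mathop{\mathbb E}_{C\sim\mathcal C}d_J(Y,C),\qquad \widetilde\rho(Y)=\frac1\ell\sum_{i=1}^{\ell}d_J(Y,S_i).$$

Fix a minimizer $M^*$ of $\rho$ and put $\epsilon^*=\rho(M^*)$. Let $\widetilde M^*$ be any minimizer of $\widetilde\rho$.

### 2.2 Problem statement

Theorem 2 of [10] asserts that for $\delta\ge e^{-\ell/10}$, with probability at least $1-\delta$,

$$\rho(\widetilde M^*)\le\left(1+O\left(\epsilon^*+\sqrt{\frac{\log(\ell/\delta)}{\ell}}\right)\right)\epsilon^*, \tag{A}$$

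and that $\widetilde\rho(Y)\le(1+\beta)\widetilde\rho(\widetilde M^*)$ implies

$$\rho(Y)\le\left(1+O\left(\beta+\epsilon^*+\sqrt{\frac{\log(\ell/\delta)}{\ell}}\right)\right)\epsilon^*. \tag{B}$$

As usual, a logarithm inside $O(\cdot)$ is read as bounded away from zero. Here this matters only for $\ell=1$.

## 3. SAMPLING AND JACCARD MEDIAN

The following result covers exact and approximate medians together.

**Theorem 1.** *Let $e^{-\ell/10}\le\delta<1$ and*

$$\lambda=\sqrt{\frac{\max\{\ln(1/\delta),\,1/10\}}{\ell}}.$$

*With probability at least $1-\delta/2$, every $Y\subseteq[n]$ satisfies*

$$\rho(Y)\le(1+252\lambda)\,\epsilon^*+3\left(\widetilde\rho(Y)-\widetilde\rho(\widetilde M^*)\right).$$

For $Y=\widetilde M^*$ the last term vanishes, and **(A) follows**. In particular, for every $\alpha\in(0,1]$, a sample of size $O(\log(2/\delta)/\alpha^2)$ gives a $(1+\alpha)$-approximation. The condition $\alpha>\epsilon^*$ of [10] is not needed. We have not optimized the constants.

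The idea is to hash each set to one bit, so that the sample becomes $\ell$ tosses of a biased coin. For some hash functions the observed frequency of heads will exceed the true one by more than $\lambda$. We do not try to exclude this, because only the *average* overshoot over all hash functions affects the cost. Lemma 1 supplies the hash function, and Lemma 2 bounds the overshoot.

**Lemma 1** (one-bit min-wise hashing [2, 6]). *There is a random function $h:2^{[n]}\to\{0,1\}$ with $h(M^*)=0$ such that, for all $A,B\subseteq[n]$,*

$$d_J(A,B)=2\,\mathbb E_h\,|h(A)-h(B)|.$$

**Lemma 2.** *Let $\widetilde p$ be the average of $\ell$ independent bits, each of mean $p$. For $0<\lambda\le1/2$,*

$$\mathbb E\,(\widetilde p-p-\lambda)_+\le\frac{2p}{\lambda\ell}\,e^{-\lambda^2\ell}.$$

The factor $p$ on the right is what makes the final error proportional to $\epsilon^*$.

*Proof of Theorem 1.* Note that $\lambda\le1/\sqrt{10}<1/3$. Take $h$ from Lemma 1, independent of the sample, and let

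$$p_h=\mathop{\mathbb E}_{C\sim\mathcal C}h(C),\qquad \widetilde p_h=\frac1\ell\sum_{i=1}^\ell h(S_i).$$

Since $h(M^*)=0$, we have $d_J(Y,M^*)=2\,\mathbb E_h h(Y)$ and $\epsilon^*=2\,\mathbb E_h p_h$. Any two bits satisfy $|y-c|-c=y(1-2c)$, so

$$\rho(Y)-\rho(M^*)=2\,\mathbb E_h\left[h(Y)(1-2p_h)\right].$$

The same identity holds for $\widetilde\rho$ and $\widetilde p_h$. Subtracting the two, we get for every $Y$

$$
\begin{aligned}
\big(\rho(Y)-\epsilon^*\big)-\big(\widetilde\rho(Y)-\widetilde\rho(M^*)\big)
&=4\,\mathbb E_h\left[h(Y)(\widetilde p_h-p_h)\right]\\
&\le 2\lambda\, d_J(Y,M^*)+R,
\end{aligned}\tag{1}
$$

where $R=4\,\mathbb E_h(\widetilde p_h-p_h-\lambda)_+$ depends on the sample but not on $Y$.

Apply Lemma 2 for each fixed $h$. The expectation of $R$ over the sample is then

$$\mathbb E R\le\frac{4\epsilon^*}{\lambda\ell}\,e^{-\lambda^2\ell}\le40\,\lambda\,\delta\,\epsilon^*,$$

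because $\lambda^2\ell\ge1/10$ and $e^{-\lambda^2\ell}\le\delta$. By Markov's inequality, $R\le80\lambda\epsilon^*$ with probability at least $1-\delta/2$. Suppose this happens.

Averaging the triangle inequality over $C\sim\mathcal C$ gives $d_J(Y,M^*)\le\rho(Y)+\epsilon^*$. Also $\widetilde\rho(M^*)\ge\widetilde\rho(\widetilde M^*)$. Hence (1) yields

$$(1-2\lambda)\big(\rho(Y)-\epsilon^*\big)\le\widetilde\rho(Y)-\widetilde\rho(\widetilde M^*)+84\lambda\epsilon^*.$$

As $1-2\lambda\ge1/3$, the theorem follows. □

## 4. APPROXIMATE MEDIANS

Finding $\widetilde M^*$ is **NP**-hard [7], which is the reason for assertion (B). By Theorem 1, a $(1+\beta)$-approximate median of the sample pays an extra $3\beta\,\widetilde\rho(\widetilde M^*)$ at most. It remains to compare $\widetilde\rho(\widetilde M^*)$ with $\epsilon^*$.

### 4.1 The guarantee

**Corollary 1.** *Let $\delta$ and $\lambda$ be as in Theorem 1, and let*

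$$\kappa=\min\left\{\frac1\delta,\ 1+\frac{\ln(2/\delta)}{\ell\epsilon^*}\right\},$$

*with $\kappa=1/\delta$ if $\epsilon^*=0$. With probability at least $1-\delta$, for all $\beta\ge0$ and all $Y$ such that $\widetilde\rho(Y)\le(1+\beta)\widetilde\rho(\widetilde M^*)$,*

$$\rho(Y)\le(1+6\kappa\beta+252\lambda)\,\epsilon^*.$$

*Proof.* The quantity $W=\widetilde\rho(M^*)$ is an average of $\ell$ independent variables in $[0,1]$, each of mean $\epsilon^*$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E e^{\ell W}\le e^{2\ell\epsilon^*}$. Markov's inequality, applied to $W$ and to $e^{\ell W}$, shows that each of the bounds

$$W\le\frac{2\epsilon^*}{\delta},\qquad W\le2\epsilon^*+\frac{\ln(2/\delta)}{\ell}$$

fails with probability at most $\delta/2$. Using only the smaller one, $\widetilde\rho(\widetilde M^*)\le W\le2\kappa\epsilon^*$ with probability at least $1-\delta/2$. Combine this with Theorem 1. □

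Thus **(B) holds as printed whenever $\kappa=O(1)$**. This includes every fixed $\delta$, and every $\delta$ with $\ln(2/\delta)=O(\ell\epsilon^*)$.

### 4.2 Why a correction is necessary

We do not prove (B) for all parameters with an absolute constant, because that statement is false. One rare cascade in the sample can lift the empirical optimum far above $\epsilon^*$, and the slack allowed to an approximate median grows with it.

**Proposition 1.** *Let $\ell\ge2$ and $0<\delta<1/4$, and let $\beta\in(0,1]$ be rational. There are a cascade distribution with $\epsilon^*=\delta/\ell$ and a fixed set $Y$ such that*

$$\rho(Y)\ge\left(1+\frac{\beta}{4\delta}\right)\epsilon^*,$$

*although $\widetilde\rho(Y)\le(1+\beta)\widetilde\rho(\widetilde M^*)$ with probability greater than $\delta$.*

*Proof.* Choose $Y\subset A\subset B$ with $|B|=2|A|$ and $|Y|=(1-\frac{\beta}{2\ell})|A|$. Then $d_J(A,B)=1/2$ and $d_J(Y,A)=\beta/(2\ell)$. Let the cascade be $B$ with probability $q=2\delta/\ell<1/4$, and $A$ otherwise. To realize this in a graph, make each of $A$ and $B\setminus A$ strongly connected by arcs of probability 1. Put the source in $A$, and add one arc of probability $q$ from $A$ to $B\setminus A$.

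For $0\le w\le1/2$ and any set $X$, the triangle inequality gives

$$(1-w)\,d_J(X,A)+w\,d_J(X,B)\ge\frac w2+(1-2w)\,d_J(X,A), \tag{2}$$

with equality at $X=A$. Taking $w=q$ shows that $\epsilon^*=q/2=\delta/\ell$ and $\rho(Y)\ge\epsilon^*+\beta/(4\ell)$. This is the first claim.

The sample contains $B$ exactly once with probability $\ell q(1-q)^{\ell-1}\ge2\delta(1-2\delta)>\delta$. In that event, (2) with $w=1/\ell$ gives $\widetilde\rho(\widetilde M^*)=\widetilde\rho(A)=1/(2\ell)$. Therefore

$$\widetilde\rho(Y)\le\widetilde\rho(A)+d_J(Y,A)=(1+\beta)\,\widetilde\rho(\widetilde M^*).\qquad\square$$

For instance, let $\ell$ be a large perfect square, $\delta=1/\ell$ and $\beta=1/\sqrt\ell$. Then $\delta\ge e^{-\ell/10}$, and (B) promises a ratio $\rho(Y)/\epsilon^*$ tending to 1. The actual ratio exceeds $\sqrt\ell/4$. The proposition also shows that $1/\delta$ is the right worst-case order for $\kappa$.

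The argument in [10] takes $\widetilde\rho(M^*)=O(\epsilon^*)$ to hold with probability $1-\delta$, and this step fails in the example. Theorem 1 does not use it, so (A) stands.

## 5. RELATED WORK

The theorem is due to Mehmood et al. [10], who build on the Jaccard median algorithms of Chierichetti et al. [7]. We keep one idea from their appendix: bound the expected loss on a coordinate in proportion to its cost, then apply Markov's inequality to the total. Their coordinates are the nodes, over which the Jaccard distance is only approximately additive. Ours are hash functions, over which it is exactly additive.

The closest recent work is on coresets. Indyk [9] used a sample to compare the costs of two candidate medians, without estimating either cost. Danos [8] showed that $\widetilde O(\alpha^{-2})$ samples give a $(1+\alpha)$-approximation for the exact, unconstrained median in $\ell_1$. Carmel and Krauthgamer [4] formalized the preservation of cost differences, the quantity on the left of (1). Using VC dimension and min-wise hashing, they obtained a sample size of $O(\alpha^{-2}\log(n/\alpha))$ for the Jaccard metric. With Petruschka [5], they removed the dependence on the dimension in the Euclidean case.

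Later, Carmel and Krauthgamer [3] removed it for all subsets of $\ell_1$, by passing to squared Hilbert distances and bounding the variance of the sample mean. They show that with $O(\alpha^{-2}\delta^{-1})$ samples, a $(1+\delta\alpha)$-approximate median of the sample is a $(1+8\alpha)$-approximation with probability $1-\delta$. For fixed $\delta$, the removal of the terms $\epsilon^*$ and $\log\ell$ is therefore already in their work, as is a factor $1/\delta$ in front of $\beta$.

Their error is of order $1/\sqrt{\delta\ell}$, and their Theorem 1.4 shows that a sample size linear in $1/\delta$ is unavoidable for general squared Hilbert distances. So (A) cannot be obtained at that level of generality. Working with bits gives the logarithm directly.

Lemma 1 is known. It combines the min-wise hashing of Broder et al. [2] with Charikar's reduction to one bit [6]. The exponential moment estimate in Lemma 2 is the standard one behind inequalities such as Bennett's [1]. Our contribution is the overshoot decomposition (1) and the short proof it allows, together with the counterexample to (B).

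## 6. CONCLUSIONS AND FUTURE WORK

The sampling guarantee for typical cascades reduces to a statement about one biased coin. For exact medians it holds in a stronger form than originally stated. For approximate medians it needs the factor $\kappa$.

The proof of Theorem 1 uses the Jaccard distance only through Lemma 1, and is unaffected by rescaling distances. It therefore applies to any finite metric that is a nonnegative combination of cuts, such as the Hamming and Kendall tau metrics. It would be interesting to know whether the particular approximation algorithms of [7] avoid the loss shown in Proposition 1.

## 7. REFERENCES

[1] G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.*, 57(297):33–45, 1962.

[2] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. In *STOC*, 1998.

[3] A. Carmel and R. Krauthgamer. Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491, 2026.

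[4] A. Carmel and R. Krauthgamer. Stable coresets: Unleashing the power of uniform sampling. In *ICLR*, 2026. arXiv:2509.22189.

[5] A. Carmel, R. Krauthgamer, and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.

[6] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[7] F. Chierichetti, R. Kumar, S. Pandey, and S. Vassilvitskii. Finding the Jaccard median. In *SODA*, 2010.

[8] M. Danos. *Coresets for Clustering by Uniform Sampling and Generalized Rank Aggregation*. MSc thesis, Weizmann Institute of Science, 2021.

[9] P. Indyk. Sublinear time algorithms for metric space problems. In *STOC*, 1999.

[10] Y. Mehmood, F. Bonchi, and D. García-Soriano. Spheres of influence for more effective viral marketing. In *SIGMOD*, 2016.

## APPENDIX

## A. PROOFS OF THE LEMMAS IN SECTION 3

### A.1 Proof of Lemma 1

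Order $[n]$ uniformly at random. Let $m(A)$ be the first element of $A$, with $m(\emptyset)=0$. When $A\cup B\neq\emptyset$, we have $m(A)=m(B)$ exactly if the first element of $A\cup B$ lies in $A\cap B$. So $\Pr[m(A)\ne m(B)]=d_J(A,B)$ for all $A,B$. Now draw independent fair bits $b_0,\dots,b_n$ and set

$$h(A)=\big(b_{m(A)}+b_{m(M^*)}\big)\bmod 2.$$

Then $h(M^*)=0$. Moreover, $h(A)\ne h(B)$ exactly if $b_{m(A)}\ne b_{m(B)}$, which has probability $d_J(A,B)/2$. □

### A.2 Proof of Lemma 2

Put $t=2\lambda\ell$, $K=e^{\lambda^2\ell}$ and $v=4p(1-p)\in[0,1]$. The function $\psi(x)=e^{tx}-1-tx$ is nonnegative and convex, so its tangent at $\lambda$ gives

$$\psi(x)\ge\psi'(\lambda)\,(x-\lambda)_+=t(K^2-1)\,(x-\lambda)_+ .$$

Let $X$ be one of the bits. By independence, and since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\,\psi(\widetilde p-p)=\left(\mathbb E\, e^{2\lambda(X-p)}\right)^{\ell}-1\le(1+\lambda^2v)^\ell-1\le K^v-1\le v(K-1).$$

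The last step uses the convexity of $v\mapsto K^v$ on $[0,1]$. Together the two displays give

$$\mathbb E\,(\widetilde p-p-\lambda)_+\le\frac{v}{t(K+1)}\le\frac{2p}{\lambda\ell K}.\qquad\square$$
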